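\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ww}{\mathbf{w}}

\title{Revenue Limits of Polynomial and Convex Weight Functions for Quasi-Proportional Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winners-pay quasi-proportional auction divides an item in proportion to weighted bids. Bax, Li, and Wen studied exponential weight functions and asked which power series maximizes revenue. We consider an auctioneer who chooses the weight function knowing the bidders' values, and we measure revenue at the best pure-strategy equilibrium. For nonnegative coefficients and one high bidder facing equal rivals, we find the supremum of revenue exactly and approach it with two-term polynomials. For arbitrary values, we show that convex weight functions improve on the best exponential by at most a constant factor $\gamma$. This factor is tight, and $2.46<\gamma\le 2.5$. Negative coefficients remove the limit: increasing polynomials of degree $d$ gain a further factor asymptotic to $d/4$, when $d$ is large and the highest value is much larger than $d^2$ times the sum of the others.
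\end{abstract}

\section{Introduction}

A quasi-proportional auction with weight function $f$ turns bids $\bb=(b_1,\ldots,b_n)$ into shares
\[
a_i(\bb)=\frac{f(b_i)}{\sum_j f(b_j)} .
\]
Under the winners-pay rule, a bidder with value $v_i$ has utility
\[
u_i(\bb)=(v_i-b_i)\,a_i(\bb),
\]
and revenue is $\sum_i a_ib_i$. We assume $n\ge2$ and $v_1>v_2\ge\cdots\ge v_n>0$. We call bidders $2,\ldots,n$ the \textit{rivals} and write $S=v_2+\cdots+v_n$. Bidder $i$ bids in $[0,v_i]$, and the item is split equally if all bids are zero. Weight functions are continuous and strictly increasing on $[0,v_1]$, with $f(0)=0$.

Mirrokni, Muthukrishnan, and Nadav \cite{mmn} study concave weight functions. For two bidders with values $\alpha$ and $1$, they obtain revenue of order $\sqrt\alpha$ from $f(x)=x$ and of order $\alpha^{2/3}$ from $f(x)=\sqrt x$. Wen, Bax, and Li \cite{wbl} treat all powers $x^p$. Bax, Li, and Wen \cite{blw} treat the exponentials $e^{cx}-1$. Their tests tune $c$ and $p$ to values $(\alpha,1,\ldots,1)$, the scenario called OLOS, and find that exponentials earn more unless $\alpha$ is large. They close by asking how the coefficients of the revenue-maximizing series $\sum_{p\ge1}c_px^p$ depend on the values and the number of bidders.

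Like those tests, we let $f$ depend on the values. This differs from the prior-free setting, where Nguyen and Vojnovi\'c \cite{nv} prove a revenue upper bound of $o(v_1/\log(v_1/v_2))$. For a class $\mathcal F$ of weight functions, let $R(\mathcal F)$ be the supremum of revenue over $f\in\mathcal F$ and over pure-strategy Nash equilibria. Let $\cE$ be the exponentials with $c>0$, let $\cP$ be the power series with nonnegative coefficients that converge on $[0,v_1]$, and let $\cC$ be the convex weight functions. Then $\cE\subset\cP\subset\cC$. The question in \cite{blw} does not specify signs, so we also consider the class $\cM_d$ of all weight functions that are polynomials of degree at most $d$.

We know of no earlier determination of the optimal revenue for $\cP$, $\cC$, or $\cM_d$. We prove the following.
\begin{enumerate}
\item \textbf{Nonnegative Coefficients.} For each integer $p\ge1$, let $\rho_p$ be the root in $(0,v_1)$ of
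\begin{equation}\label{rho}
\theta^{p+1}=(p+1)(v_1-\theta)\sum_{j\ge2}v_j^p ,
\end{equation}
and let $\rho=\max_p\rho_p$. Then $R(\cP)=\rho$ whenever the rivals have equal values, and also whenever $\rho\ge\frac32v_2$. For all values, $\rho\le R(\cP)\le\frac87\rho$. Polynomials $x^p+(x/t)^N$ approach revenue $\rho$.
\item \textbf{Exponential Weight Functions.} Over all $n$ and all values, the ratios $R(\cP)/R(\cE)$ and $R(\cC)/R(\cE)$ have the same supremum $\gamma$. It is given by Equation \ref{gamma}, and $2.46<\gamma\le2.5$.
\item \textbf{Coefficients of Either Sign.} If $d\to\infty$ and $d^2S/v_1\to0$, then $R(\cM_d)\sim d\sqrt{Sv_1/8}\sim\frac d4R(\cC)$.
\end{enumerate}
Our upper bounds on revenue for $\cP$, $\cC$, and $\cM_d$ also hold at mixed equilibria.

\section{Pure-Strategy Nash Equilibria}

This section assigns a number $\tau$ to each weight function. We show that revenue is always below $\tau$. We then show that, if $\tau>v_2$, adding one monomial to the weight function brings revenue arbitrarily close to $\tau$. Equilibria are in pure strategies unless we say otherwise.

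Write $s_i=\sum_{j\ne i}f(b_j)$. A bidder facing $s_i=0$ has no best response, and a bidder facing $s_i>0$ has best responses only in $(0,v_i)$. So equilibrium bids are interior. For differentiable $f$ they satisfy the first-order condition
\begin{equation}\label{foc}
f(b_i)=(v_i-b_i)(1-a_i)f'(b_i).
\end{equation}
Our constructions can give a bidder several best responses. So for existence we use the standard argument for games with strategic complementarities \cite{mr}.

\begin{theorem}\label{exist}
Suppose $0<w_i\le v_i$ for all $i$, and each bidder $i$ has a best response of at least $w_i$ to the other bids in $\ww$. Then there is an equilibrium $\bb\ge\ww$. Such a $\ww$ exists for every weight function.
\end{theorem}

\begin{proof}
Consider a bidder with value $v$ facing weight $s>0$. For $0<b<b'<v$, the ratio of the utility of $b'$ to that of $b$ is a positive constant times $(f(b)+s)/(f(b')+s)$, which increases in $s$. So the greatest best response is nondecreasing in $s$. The greatest best responses therefore define an order-preserving map of $\prod_i[w_i,v_i]$ into itself. By Tarski's theorem \cite{tarski}, an order-preserving map of a complete lattice into itself has a fixed point.

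For the last claim, set every $w_i=\epsilon$, where $3f(\epsilon)\le f(v_n/4)$. Write $h=f(\epsilon)$, so each bidder faces $s\ge h$. A bid of at most $\epsilon$ earns at most $vh/(h+s)$. The bid $v/4$ earns at least
\[
\frac{3v}4\cdot\frac{3h}{3h+s}\ge\frac98\cdot\frac{vh}{h+s}.\qedhere
\]
\end{proof}

For each rival $j$, let $y_j$ be the least maximizer of $(v_j-x)f(x)$ on $[0,v_j]$. Define
\[
\sigma=\sum_{j\ge2}f(y_j),\qquad M(\theta)=\max_{0\le x\le\theta}(\theta-x)f(x).
\]
The function $M$ is continuous and increasing, with $M(0)=0$. Let $\tau=\tau(f)$ be the unique solution in $(0,v_1)$ of $M(\tau)=(v_1-\tau)\sigma$. For $\theta\le v_1$,
\begin{equation}\label{test}
\tau\le\theta\iff(v_1-\theta)\sigma\le M(\theta).
\end{equation}
The inequality $(v_1-x)f(x)/(f(x)+\sigma)\ge v_1-\theta$ rearranges to $(\theta-x)f(x)\ge(v_1-\theta)\sigma$. Hence
\begin{equation}\label{secure}
\max_x\frac{(v_1-x)f(x)}{f(x)+\sigma}=v_1-\tau .
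\end{equation}
This way of removing a denominator is familiar from fractional programming \cite{dink}.

\begin{theorem}\label{ceiling}
At every pure or mixed equilibrium, $s_1\le\sigma$ with probability one, and expected revenue is less than $\tau$.
\end{theorem}

\begin{proof}
Rival $j$ has utility $(v_j-b)f(b)/(f(b)+s_j)$. Replacing a bid $b>y_j$ by $y_j$ makes the numerator positive and no smaller, and it strictly reduces the denominator. So bids above $y_j$ are strictly dominated, and $s_1\le\sigma$. By Equation \ref{secure}, bidder 1 has expected utility at least $v_1-\tau$. Each rival has positive expected utility. Revenue and utilities add up to $\sum_ia_iv_i\le v_1$.
\end{proof}

\begin{theorem}\label{lift}
Suppose $v_2<t<\tau(f)$, and let $f_N(x)=f(x)+(x/t)^N$. There are equilibria for $f_N$ whose revenues have lower limit at least $t$ as $N\to\infty$.
\end{theorem}

\begin{proof}
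Set $w_j=y_j-\eta>0$ for $j\ge2$. By Equation \ref{secure}, we can fix $\eta>0$ so small that, under $f$, bidder 1's best utility against these bids is less than $v_1-t$. Let $x_N$ be a best response to the same bids under $f_N$.

Any fixed bid $x>t$ has utility tending to $v_1-x$. So the utility of $x_N$ has lower limit at least $v_1-t$. On compact subsets of $[0,t)$, $f_N\to f$ uniformly. By the choice of $\eta$, no subsequence of $x_N$ can converge to a point below $t$. The utility bound now forces $x_N\to t$ and forces bidder 1's share to tend to one. Thus $f_N(x_N)\to\infty$.

Set $w_1=x_N$. At $\ww$, rival $j$ faces $s_j\to\infty$, so $s_j$ times their utility converges to $(v_j-x)f(x)$ uniformly on $[0,v_j]$. This limit has no maximizer in $[0,w_j]$. For large $N$, then, rival $j$'s best responses exceed $w_j$, and Theorem \ref{exist} gives an equilibrium $\bb\ge\ww$. At this equilibrium $b_1\ge x_N$, bidder 1's weight tends to infinity, and the rivals' weights are bounded. So $\liminf a_1b_1\ge t$.
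\end{proof}

The added term works like a posted price $t$. It has almost no effect on the rivals' weights, but it offers bidder 1 nearly the whole item for a bid close to $t$. The original function $f$ determines what bidder 1 would get by declining that offer.

\section{Nonnegative Coefficients}

For $f(x)=x^p$, we have $y_j=\frac p{p+1}v_j$ and $M(\theta)=(\frac p{p+1})^p\frac{\theta^{p+1}}{p+1}$. So $\tau(x^p)=\rho_p$. In particular,
\[
\tau(x)=\rho_1=\sqrt{S^2+2Sv_1}-S .
\]
Equation \ref{rho} gives $\rho_p>v_2$ once $(p+1)(v_1-v_2)>v_2$. It also gives $(\rho_p/v_2)^{p+1}\le(p+1)nv_1/v_2$. Hence $\rho_p\to v_2$, and $\rho=\max_p\rho_p$ exists and exceeds $v_2$.

The next theorem says that no mixture of monomials gives a rival more weight, relative to $M(\theta)$, than the best single monomial does. Define
\[
\phi_p(v,\theta)=\frac{(p+1)v^p}{\theta^{p+1}} .
\]

\begin{theorem}\label{mono}
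If $f\in\cP$ and $v_2<\theta\le v_1$, then $f(y_j)\le M(\theta)\max_p\phi_p(v_j,\theta)$ for every rival $j$.
\end{theorem}

\begin{proof}
Drop the subscript $j$. Since $y$ is an interior maximizer, $f(y)=(v-y)f'(y)$. So
\[
(v-y)\sum_p(p+1)c_py^p=(v-y)\bigl(f(y)+yf'(y)\bigr)=vf(y).
\]
Use the point $x=\theta y/v$ in the definition of $M$. Since every $c_p\ge0$,
\[
M(\theta)\ge(v-y)\sum_pc_py^p\left(\frac\theta v\right)^{p+1}
\ge vf(y)\min_p\frac{(\theta/v)^{p+1}}{p+1}
=\frac{f(y)}{\max_p\phi_p(v,\theta)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
For all values, $\rho\le R(\cP)\le\frac87\rho$. If $v_2=\cdots=v_n$, or if $\rho\ge\frac32v_2$, then $R(\cP)=\rho$ and the supremum is not attained. In the second case, $\rho=\rho_1$.
\end{theorem}

\begin{proof}
Choose $p$ with $\rho_p=\rho$. Applying Theorem \ref{lift} to $x^p$ and letting $t$ increase to $\rho$ gives $R(\cP)\ge\rho$.

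By the definition of $\rho$,
\[
\max_p\ (v_1-\rho)\sum_{j\ge2}\phi_p(v_j,\rho)=1 .
\]
Suppose a single exponent $p$ maximizes $\phi_p(v_j,\rho)$ for all rivals. Then $\rho=\rho_p$, and Theorem \ref{mono} gives $(v_1-\rho)\sigma\le M(\rho)$ for every $f\in\cP$. So $\tau\le\rho$, and revenue is less than $\rho$ by Theorem \ref{ceiling}. Such an exponent exists if the rivals have equal values. Also, since
\begin{equation}\label{ratio}
\frac{\phi_{p+1}(v,\theta)}{\phi_p(v,\theta)}=\frac{p+2}{p+1}\cdot\frac v\theta ,
\end{equation}
the exponent $p=1$ works if $\rho\ge\frac32v_2$.

It remains to show that $\tau\le\frac87\rho$ for all values and all $f\in\cP$. Rescale values and bids so that $\tau=1$, and write $v=v_2$. Since $\rho>v$, we may assume $v<\frac78$. Let $p$ maximize $(p+1)v^{p-1}$. Theorem \ref{mono} at $\theta=1$ gives $1\le(v_1-1)S(p+1)v^{p-1}$. Since $S\ge v$,
\[
2S\left(v_1-\frac78\right)\ge\frac2{(p+1)v^{p-1}}+\frac v4 .
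\]
If $p=1$, the right side exceeds one. If $p\ge2$, the right side is a decreasing function of $v$ on $(0,1]$. Moreover $(p+1)(\frac78)^{p-1}\le7(\frac78)^5<3.6$, so the right side exceeds $\frac59+\frac7{32}>(\frac78)^2$. In both cases Equation \ref{rho} gives $\rho_1>\frac78$.
\end{proof}

For OLOS we can say exactly which exponent to use.

\begin{corollary}\label{olos}
Let the values be $(\alpha,1,\ldots,1)$. Set $\alpha_1=\infty$ and
\[
\alpha_p=1+\frac1p\left(1+\frac{(1+1/p)^p}{n-1}\right)\qquad(p\ge2).
\]
These thresholds decrease to one. If $\alpha_{p+1}\le\alpha\le\alpha_p$, then $R(\cP)=\rho_p$. It is approached by $x^p+(x/t)^N$, first letting $N\to\infty$ and then letting $t$ increase to $\rho_p$.
\end{corollary}

\begin{proof}
The number $\rho_p$ solves $\alpha=\theta+\theta^{p+1}/((p+1)(n-1))$. The right side increases in $\theta$. It equals $\alpha_{p+1}$ at $\theta=1+\frac1{p+1}$, and for $p\ge2$ it equals $\alpha_p$ at $\theta=1+\frac1p$. So the thresholds decrease, and $\rho_p$ lies between these two points (with no upper restriction if $p=1$). By Equation \ref{ratio}, $q=p$ maximizes $\phi_q(1,\rho_p)$. Hence $\rho_q\le\rho_p$ for all $q$. Apply Theorems \ref{main} and \ref{lift}.
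\end{proof}

Theorem \ref{lift} selects one equilibrium. For $p=1$, lowering $t$ by $v_2/4$ makes selection among pure-strategy equilibria unnecessary.

\begin{theorem}\label{every}
If $v_2<t<\rho_1-v_2/4$, then revenue tends to $t$ along every sequence of equilibria for $f_N(x)=x+(x/t)^N$, $N\to\infty$.
\end{theorem}

\begin{proof}
It suffices to consider subsequences along which bids and shares converge, say to $b_i$ and $a_i$. The rivals' weights are bounded, so deviations to bids just above $t$ show that $(v_1-b_1)a_1\ge v_1-t$. If $b_1\ge t$, then $b_1=t$ and $a_1=1$, as required.

Suppose $b_1<t$. Then Equation \ref{foc} becomes $b_i=(v_i-b_i)(1-a_i)$ in the limit. Some $a_i<1$, so some $b_i>0$, and therefore $a_i=b_i/\sum_jb_j$ for all $i$. It follows that all $b_i$ are positive and
\[
v_i=2b_i+b_i^2/s_i,\qquad s_i=\sum_{j\ne i}b_j .
\]
Let $\theta=2b_1$. Bidder 1's limiting utility is $v_1-\theta$, so $\theta\le t$. For a rival, $b_j\le v_2/2$ and $s_j\ge\theta/2$, so $v_j\le2b_j(1+v_2/(2\theta))$. Sum over the rivals and use $4s_1(v_1-\theta)=\theta^2$:
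\[
2S(v_1-\theta)\le\theta^2\left(1+\frac{v_2}{2\theta}\right)\le\left(\theta+\frac{v_2}4\right)^2 .
\]
By Equation \ref{rho}, $\theta+v_2/4\ge\rho_1$. This contradicts $\theta\le t$.
\end{proof}

When $\rho_1\ge2v_2$, no convex function improves on our two-term polynomials.

\begin{theorem}\label{convex}
For all values, $R(\cC)\le\max\{\rho_1,2v_2\}$. So $R(\cC)=R(\cP)=\rho_1$ if $\rho_1\ge2v_2$.
\end{theorem}

\begin{proof}
Let $\theta=\max\{\rho_1,2v_2\}$. We may assume $\theta<v_1$. Fix $f\in\cC$ and a rival, drop the subscript, and let $\delta=v-y$. Since $f(x)/x$ is nondecreasing and $x(v-x)$ strictly increases on $[0,v/2]$, we have $\delta\le v/2$. Since $y$ maximizes $(v-x)f(x)$, the left derivative of $f$ at $y$ is at least $f(y)/\delta$. By convexity,
\[
f(\theta/2)\ge f(y)\left(1+\frac{\theta/2-y}\delta\right)=f(y)\left(2+\frac{\theta/2-v}\delta\right)\ge\frac\theta vf(y).
\]
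So $M(\theta)\ge\theta^2f(y)/(2v)$. Summing over rivals gives $\sigma\le2SM(\theta)/\theta^2$. Since $\theta\ge\rho_1$, we have $2S(v_1-\theta)\le\theta^2$. Thus $\tau\le\theta$ by Equivalence \ref{test}.
\end{proof}

\section{Exponential Weight Functions}

Now we measure how much exponentials leave to be gained. Normalize them as $f_c(x)=(e^{cx}-1)/c$, with limit $f_0(x)=x$. For $c>0$, Equation \ref{foc} takes the form found in \cite{blw}:
\begin{equation}\label{expfoc}
v_i=b_i+\frac{1-e^{-cb_i}}{c(1-a_i)} .
\end{equation}
For fixed $s_i>0$, the right side strictly increases in $b_i$. So the best response is unique, and Equation \ref{expfoc} characterizes it. The same holds for $c=0$, with $b_i/(1-a_i)$ as the last term.

First consider one bidder with value $v$ facing fixed weight one. Suppose their best response $b$ wins share $a$, and let $z=cb$. Write
\[
F=\frac a{1-a},\qquad\beta=\beta(z)=\frac z{e^z-1},\qquad B=B(z)=e^z\beta(z).
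\]
Here $\beta$ decreases, $B$ increases without bound, and $\beta B=(z/2)^2/\sinh^2(z/2)\le1$. We have $f_c(b)=F$, so $b=F\beta$. By Equation \ref{expfoc}, the bidder's value and payment are
\[
V(a,z)=F\beta+F(1+F)e^{-z},\qquad r(a,z)=aF\beta .
\]
Let $L(v)$ be the supremum of $r(a,z)$ over pairs in $(0,1)\times(0,\infty)$ with $V(a,z)=v$. Define
\begin{equation}\label{gamma}
\gamma=\sup_{v>0}\frac{2(\sqrt{1+v}-1)}{L(v)} .
\end{equation}
The numerator is $\rho_1$ for $v_1=v$ and $S=2$.

\begin{theorem}\label{const}
We have $2.46<\gamma\le\frac52$. Also, for every $v>0$,
\begin{equation}\label{restricted}
\sup\{r(a,z):V(a,z)=v,\ z\ge\ln2\}\ge\frac{2(\sqrt{1+v}-1)}\gamma .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Lower bound.} Let $\lambda=-(\ln\beta)'(3)=(B(3)-1)/3$. Let $a_0$ be the root in $(0,1)$ of the quadratic equation
\[
1+a-(2-a)/\lambda=(1-a)^2B(3).
\]
Let $V_0$ and $r_0$ be the values of $V$ and $r$ at $(a_0,3)$. To five decimal places, $a_0=0.79867$, $V_0=1.60452$, and $r_0=0.49801$.

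Use coordinates $(\ell,z)$ with $\ell=\ln F$. The function
\[
\ln r=2\ell-\ln(1+e^\ell)-\ln\int_0^1e^{zu}\,du
\]
is concave, and the function
\[
G=r_0(1+e^{-\ell})+(e^\ell+e^{2\ell})e^{-z}
\]
is convex. At our chosen point, $G=V_0$ and
\[
\nabla\ln r=(2-a_0,\,-\lambda),\qquad
\nabla G=F(1+F)e^{-3}\bigl(1+a_0-(1-a_0)^2B(3),\,-1\bigr).
\]
By the choice of $a_0$, these gradients are positive multiples of each other. So any pair with $r>r_0$ has $G>V_0$. Such a pair also has $V\ge G$, because $F\beta=r(1+e^{-\ell})$. Hence $L(V_0)=r_0$, and $\gamma\ge2(\sqrt{1+V_0}-1)/r_0>2.46$.

\textit{Upper bound.} The inequality $2(\sqrt{1+V}-1)\le gr$ is equivalent to $V\le gr+g^2r^2/4$. Dividing by $F(1+F)e^{-z}$ turns it into
\[
Q_g(a,z):=B\left[(ga-1)(1-a)+\tfrac14g^2a^3\beta\right]\ge1 .
\]
We have $Q_{5/2}(\frac45,z)=(B+4\beta B)/5$. This is at least one for all $z>0$. To see why, multiply $B+4\beta B-5$ by $2\cosh z-2$, obtaining
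\[
z(e^z-1)+4z^2-10(\cosh z-1).
\]
The Taylor coefficients of degree ten and higher are nonnegative. The remaining terms sum to
\[
z^3\left[\frac18+\frac{(z-3)^2}{24}+\frac{z^3(z-4)}{720}+\frac{z^5(z-2)}{40320}\right],
\]
which is positive because $z^3(z-4)\ge-27$ and $z^5(z-2)\ge-64$.

Next,
\[
\frac{\partial Q_g}{\partial a}=B\left[g+1-2ga+\tfrac34g^2\beta a^2\right].
\]
The bracket has negative discriminant if $3(g+1)\beta>4$. Since $\beta(\ln5)>\frac25$, it follows that $Q_g(a,\ln5)$ increases in $a$ for every $g\ge\frac{12}5$.

So $Q_{5/2}\ge1$ on the connected path consisting of the pairs $(\frac45,z)$ with $z\ge\ln5$ and the pairs $(a,\ln5)$ with $a\ge\frac45$. Along this path, $V$ tends to zero at one end and to infinity at the other, so it takes every positive value. Thus $\gamma\le\frac52$.

\textit{Inequality \ref{restricted}.} At $z=\ln5$, we have $\beta>\frac25$ and $B>2$, so $Q_{12/5}(\frac56,\ln5)=B(1+5\beta)/6>1$. Since $\frac{12}5<\gamma$, the pairs $(a,\ln5)$ with $a\ge\frac56$ prove the inequality for $v\ge V(\frac56,\ln5)=6+\frac54\ln5$.

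For smaller $v$, consider any pair with $V(a,z)=v$ and $z<\ln2$. It has $a\le\frac34$, since otherwise $V>6+3\ln2>6+\frac54\ln5$. Therefore
\[
Q_{5/2}(a,z)\le\frac9{40}\cdot2\ln2+\frac{25}{16}\cdot\frac{27}{64}<1 .
\]
So this pair has smaller $r$ than a pair on our path with the same $V$. Excluding such pairs does not change $L(v)$.
\end{proof}

In the auction, the rivals' weights vary with $c$ and with bidder 1's bid. To handle this, we express each rival's bid in terms of the total weight, as in the share-function method for contests \cite{ch}.

\begin{theorem}\label{gap}
For all $n$ and all values, $R(\cC)\le\gamma R(\cE)$. There are OLOS instances with $R(\cP)/R(\cE)$ arbitrarily close to $\gamma$.
\end{theorem}

\begin{proof}
The classes are unchanged by rescaling bids, so assume $S=2$. By Theorem \ref{convex} and $\gamma>2$, the first claim follows if $R(\cE)\ge v_2$ and $R(\cE)\ge\rho_1/\gamma$.

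At an equilibrium for $f_c$, bidder 1 or bidder 2 has share at most $\frac12$. That bidder bids at least $v_2-2/c$ by Equation \ref{expfoc}; compare Corollary 2.5 of \cite{blw}. Any bid that is lower by $\eta$ or more wins a share of at most $e^{-c\eta}$. Letting $c\to\infty$ and then $\eta\to0$ gives $R(\cE)\ge v_2$.

Now fix $(a,z_0)$ with $V(a,z_0)=v_1$ and $z_0\ge\ln2$. By Inequality \ref{restricted}, it suffices to find an equilibrium with revenue at least $r(a,z_0)$. For $z\ge z_0$, define
\[
b_1=\frac{v_1}{1+1/((1-a)B(z))},\qquad c=\frac z{b_1},\qquad W=\frac{f_c(b_1)}a .
\]
Then $b_1$ increases in $z$ and satisfies Equation \ref{expfoc} with share $a$. On the set where $0\le f_c(b)<W$, the function
\[
H(b)=b+\frac{1-e^{-cb}}{c\,(1-f_c(b)/W)}
\]
strictly increases from zero to infinity. For each rival, let $b_j$ solve $H(b_j)=v_j$. These bids are continuous in $z$. If $\sum_{j\ge2}f_c(b_j)/W=1-a$, then $W$ is the total weight and $\bb$ is an equilibrium.

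At $z=z_0$, we have $b_1=F\beta$, $W=1+F$, and $cF=e^{z_0}-1\ge1$. Let $h=v_j/2\le1$. Then $c(W-h)\ge1$, which is equivalent to $(1+ch)(1-h/W)\ge1$. So
\[
H(f_c^{-1}(h))=f_c^{-1}(h)+\frac h{(1+ch)(1-h/W)}\le2h=v_j .
\]
Thus $f_c(b_j)\ge v_j/2$, and $\sum_{j\ge2}f_c(b_j)/W\ge1/W=1-a$. As $z\to\infty$, we have $b_1\to v_1>v_2$ and $c\to\infty$, so the same sum tends to zero. Some $z\ge z_0$ therefore gives an equilibrium. Its revenue is at least $ab_1\ge r(a,z_0)$.

For the second claim, fix $v>0$. Let $v_1=v$, and take $m$ rivals of value $2/m$, with $m$ large. Then $R(\cP)\ge\rho_1=2(\sqrt{1+v}-1)$. So it suffices to show that $\limsup_{m\to\infty}R(\cE)\le L(v)$. Choose any parameters $c_m$ and any equilibria, and pass to a subsequence on which $c_m$ converges in $[0,\infty]$.

Suppose $c_m\to\infty$. Equation \ref{foc} gives $f(b_1)^2/f'(b_1)\le vs_1$, and $s_1\le mf(2/m)\le2e^{2c_m/m}$. Hence
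\[
\frac2{c_m}\sinh\frac{c_mb_1}2\le\sqrt{2v}\,e^{c_m/m}.
\]
This forces $b_1\to0$, so revenue tends to zero.

Suppose instead that $c_m\to c<\infty$. The rivals bid equally, because $H$ is strictly increasing when $W$ is the equilibrium total weight. So each rival has share at most $1/m$. Equation \ref{expfoc} gives $b_j=(1+o(1))/m$, and hence $s_1\to1$. Let $\pi(c,s)$ be bidder 1's payment at the best response to weight $s$ under $f_c$. Best responses are unique, so $\pi$ is continuous on $[0,\infty)\times(0,\infty)$. Revenue therefore tends to $\pi(c,1)$. This is at most $L(v)$, by definition if $c>0$ and by continuity if $c=0$.
\end{proof}

In these instances $v_2\to0$. So, by Theorem \ref{every}, the gap of $\gamma$ remains if we judge the polynomials by their worst pure-strategy equilibria and the exponentials by their best.

\section{Coefficients of Either Sign}

With negative coefficients, a polynomial can be steep at the rivals' bids and nearly flat above them. Its degree limits how steep it can be. We use an inequality of Bernstein and Qazi, stated as Theorem 1.2 in \cite{klurman}: a monotone polynomial $g$ of degree at most $D$ on $[-1,1]$ satisfies $\max|g'|\le\frac14(D+1)^2\max|g|$. After centering and rescaling, a nondecreasing polynomial $g$ of degree at most $D$ on $[0,\theta]$ satisfies
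\begin{equation}\label{bern}
\max_{[0,\theta]}g'\le\frac{(D+1)^2}{4\theta}\bigl(g(\theta)-g(0)\bigr).
\end{equation}
Our construction starts from the classical extremal polynomial for this inequality.

\begin{theorem}\label{signed}
Along any sequence of instances with $d\to\infty$ and $d^2S/v_1\to0$,
\[
R(\cM_d)\sim d\sqrt{Sv_1/8}\sim\frac d4R(\cC).
\]
The estimate for $\cM_d$ also holds if each weight function is judged by its worst pure-strategy equilibrium.
\end{theorem}

\begin{proof}
Let $\Lambda=d\sqrt{Sv_1/8}$. Since $v_2\le S$, the assumptions give $\Lambda/v_1\to0$ and $d^2v_2/\Lambda\to0$. They also give $\rho_1\sim\sqrt{2Sv_1}$ and $\rho_1/v_2\to\infty$, so $\Lambda\sim\frac d4R(\cC)$ by Theorem \ref{convex}. Fix $\epsilon\in(0,1)$.

If $f'\le K$ on $[0,v_2]$, then $f(y_j)\le Ky_j$ and $f(y_j)=(v_j-y_j)f'(y_j)\le K(v_j-y_j)$. Averaging these bounds and summing over rivals gives
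\begin{equation}\label{slope}
\sigma\le KS/2 .
\end{equation}

\textit{Upper bound.} Let $f\in\cM_d$, $\theta=(1+\epsilon)\Lambda$, and $k=\lceil\sqrt d\,\rceil$. Eventually $\theta<v_1$ and $k\ge2$. The polynomial
\[
g(x)=\int_0^xf'(u)(1-u/\theta)^k\,du
\]
is nondecreasing on $[0,\theta]$ and has degree at most $d+k$. Integrate by parts and use $(\theta-u)f(u)\le M(\theta)$:
\[
g(\theta)=\frac k\theta\int_0^\theta f(u)(1-u/\theta)^{k-1}\,du\le\frac k{k-1}\cdot\frac{M(\theta)}\theta .
\]
By Inequality \ref{bern}, on $[0,v_2]$ we have
\[
f'\le\left(1-\frac{v_2}\theta\right)^{-k}\frac k{k-1}\cdot\frac{(d+k+1)^2M(\theta)}{4\theta^2}=(1+o(1))\frac{d^2M(\theta)}{4\theta^2},
\]
where the $o(1)$ does not depend on $f$. Inequality \ref{slope} gives $v_1\sigma\le(1+o(1))M(\theta)\Lambda^2/\theta^2$, which is eventually at most $M(\theta)$. So $\tau\le(1+\epsilon)\Lambda$, and Theorem \ref{ceiling} applies.

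\textit{Lower bound.} Let $P_i$ be the Legendre polynomials, and let $l=\lfloor(d-1)/2\rfloor$. Define
\[
q(u)=\frac1{l+1}\sum_{i=0}^l(2i+1)P_i(1-2u).
\]
The functions $P_i(1-2u)$ are orthogonal on $[0,1]$ with squared norms $1/(2i+1)$. Also $P_i(1)=1$, and $|P_i'|\le i(i+1)/2$ on $[-1,1]$. Hence $\int_0^1q^2=1$, $q(0)=l+1$, and $|q'|\le(l+1)^3$ on $[0,1]$.

Set $t=(1-\epsilon)\Lambda$ and
\[
f(x)=\int_0^{x/t}q(u)^2\,du+(x/t)^d .
\]
Then $f\in\cM_d$. Since $d^2v_2/t\to0$, we have $f'=(1+o(1))d^2/(4t)$ uniformly on $[0,v_2]$.

Take any equilibrium. Theorem \ref{ceiling} and Inequality \ref{slope} give $s_1\le(1+o(1))\Lambda^2/(v_1t)$. The bid $(1+\epsilon)t$ has weight at least $(1+\epsilon)^d$. Comparing bidder 1's utility with that of this bid gives, eventually,
\[
(1-a_1)v_1\le v_1-u_1\le(1+\epsilon)t+\frac{v_1s_1}{(1+\epsilon)^d}=(1-\epsilon^2+o(1))\Lambda\le\Lambda .
\]
So $a_1\to1$, and the rivals' shares tend to zero uniformly. Equation \ref{foc} now gives $b_j=(1+o(1))v_j/2$ uniformly over the rivals. Thus $s_1=(1+o(1))\Lambda^2/(v_1t)$, and
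\[
f(b_1)=\frac{a_1s_1}{1-a_1}\ge(1-o(1))\frac\Lambda t=\frac{1-o(1)}{1-\epsilon}.
\]
But $f((1-\epsilon)t)\le1+(1-\epsilon)^d=1+o(1)$. So eventually $b_1>(1-\epsilon)t$, and revenue is at least $(1-o(1))(1-\epsilon)^2\Lambda$. Since $\epsilon$ was arbitrary, the two bounds match.
\end{proof}

\section{Examples}

Table \ref{tab} evaluates Corollary \ref{olos} for the two-bidder and ten-bidder scenarios tested in \cite{blw}. Each revenue entry is a rounded root of Equation \ref{rho}. A second-price auction without reserves earns one in every case.

\begin{table}[ht]
\centering
\begin{tabular}{r|rr|rr}
 & \multicolumn{2}{c|}{$n=2$} & \multicolumn{2}{c}{$n=10$}\\
$\alpha$ & $p$ & $R(\cP)$ & $p$ & $R(\cP)$\\ \hline
1.2 & 18 & 1.055 & 6 & 1.156\\
2 & 3 & 1.296 & 1 & 1.817\\
4 & 1 & 2.000 & 1 & 3.369\\
100 & 1 & 13.177 & 1 & 34.370
\end{tabular}
\caption{Optimal Low-Order Exponent and Supremum of Revenue for OLOS.}
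\label{tab}
\end{table}

The low-order term can be taken to be linear as soon as $\alpha\ge\frac32+\frac9{8(n-1)}$. For two bidders and $\alpha\ge4$, Theorem \ref{convex} shows that $\sqrt{2\alpha+1}-1$ is the supremum over all convex weight functions. So the order $\sqrt\alpha$ that \cite{mmn} obtains from $f(x)=x$ cannot be improved by any convex function, even one tuned to $\alpha$. In particular, the concave function $\sqrt x$ must eventually overtake every exponential. This agrees with the crossover between powers and exponentials observed in \cite{blw}.

\section{Discussion}

For nonnegative coefficients and equal rivals, two terms are enough to approach the optimal revenue. The low-order term makes sharing costly for the high bidder, and the high-order term sells that bidder a way to avoid it. The thresholds $\alpha_p$ decrease with $n$, so the optimal low-order exponent is nonincreasing in both $\alpha$ and $n$. An exponential has one parameter to serve both purposes, and in the worst case this costs exactly the factor $\gamma$.

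Several cases remain open. For unequal rivals with $\rho<\frac32v_2$, we determine $R(\cP)$ only within a factor of $\frac87$, because Theorem \ref{mono} can select different exponents for different rivals. We have not found the exact optimum when every weight function in $\cP$ is judged by its worst pure-strategy equilibrium, although Theorem \ref{every} places it within $v_2/4$ of $R(\cP)$ when $\rho\ge\frac32v_2$. Theorem \ref{signed} shows that degree $o(\sqrt{v_1/S})$ earns only $o(v_1)$, but it does not give the optimum for a fixed degree. Finally, our constructions use the values to choose $t$. It would be useful to know how much of their advantage remains when the auctioneer knows the values only approximately.

\begin{thebibliography}{9}

\bibitem{blw}
E.~Bax, J.~Li, and Z.~Wen.
Exponential weight functions for quasi-proportional auctions.
arXiv:1509.01314, 2015.

\bibitem{ch}
R.~Cornes and R.~Hartley.
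Asymmetric contests with general technologies.
\textit{Economic Theory}, 26:923--946, 2005.

\bibitem{dink}
W.~Dinkelbach.
On nonlinear fractional programming.
\textit{Management Science}, 13:492--498, 1967.

\bibitem{klurman}
O.~Klurman.
V.~Markov's problem for monotone polynomials.
arXiv:1205.0846, 2012.

\bibitem{mr}
P.~Milgrom and J.~Roberts.
Rationalizability, learning, and equilibrium in games with strategic complementarities.
\textit{Econometrica}, 58:1255--1277, 1990.

\bibitem{mmn}
V.~Mirrokni, S.~Muthukrishnan, and U.~Nadav.
Quasi-proportional mechanisms: Prior-free revenue maximization.
In \textit{LATIN}, 2010. arXiv:0909.5365.

\bibitem{nv}
T.~Nguyen and M.~Vojnovi\'c.
Prior-free auctions without reserve prices.
Technical Report MSR-TR-2010-91, Microsoft Research, 2010.

\bibitem{tarski}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\textit{Pacific Journal of Mathematics}, 5:285--309, 1955.

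\bibitem{wbl}
Z.~Wen, E.~Bax, and J.~Li.
Revenue-maximizing mechanism design for quasi-proportional auctions.
arXiv:1504.08333, 2015.

\end{thebibliography}

\end{document}
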